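# The Price of Precise Feedback: A Sharp Population Threshold for the Innkeeper's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bahar, Smorodinsky and Tennenholtz showed that a recommendation system with an arbitrarily small budget can learn whether a risky arm beats a safe one, even when every user sees his predecessor's action and reward. We determine how far this extends when both arms are unknown and rewards are precise. The two qualities are independent with smooth positive densities on $[0,1]$, users arrive in random order, and rewards carry symmetric noise of scale $\sigma$ with a bounded density and finite moments. As $\sigma$ and the budget vanish, we find the exact optimal welfare. It depends on the population size $N$ and on the noise only through $N\,E|\text{noise}|^3$. For uniform priors, asymptotic optimality is attainable if and only if this product is, in the limit, at least $\sqrt2-\frac54$. Thus more precise feedback requires a larger population, of order $\sigma^{-3}$.

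## 1 Introduction

A recommendation system (a 'mediator') learns from the experience of its users ('agents'). It would like some agents to try an arm that looks inferior, while each agent wants the arm that looks best. Kremer, Mansour and Perry [8] resolved this conflict for two unknown arms with noiseless rewards, by pooling recommendations that explore with recommendations that exploit. Mansour, Slivkins and Syrgkanis [9] treated noisy rewards, and Sellke and Slivkins [11] bounded the number of agents that exploration requires. In these papers agents do not see each other.

Bahar, Smorodinsky and Tennenholtz [2] let each agent see the action and reward of his immediate predecessor. For one safe arm and one two-state risky arm, their 'innkeeper' mediator is incentive compatible and nearly optimal with any positive budget, provided that the population is large. They suggest that more general settings will be difficult.

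We measure this difficulty when both arms are unknown. We keep the observation structure, the random arrival order and the budget of [2], and let a reward be the arm's quality plus noise $\sigma Z$. For small $\sigma$ the statistical problem is trivial, since one pull of each arm almost settles it. If agents do not see each other, a population of constant size can absorb these two pulls. One visible predecessor changes this. Our results are as follows.

- **A lower bound.** For smooth positive priors and symmetric noise, as specified in Section 2, we bound the welfare of every incentive compatible mediator as $\sigma\to0$. The bound is an explicit function of the budget and of $\gamma=\lim N\sigma^3E|Z|^3$.
- **A matching mediator.** For every $\gamma$, a mediator that pays nothing attains the bound for a vanishing budget. For uniform priors, the optimal loss per agent falls from $1/48$ at $\gamma=0$ to zero at $\gamma=\sqrt2-\frac54$.
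- **An impossibility example.** With two two-state arms, small bounded noise and a small budget, no population size suffices.

These results do not contradict [2], where one arm is known. They show that its conclusion does not extend to all pairs of unknown arms, and they give the exact cost of extending it for smooth priors and small noise.

Two ideas are borrowed. The lower bound starts from the fact that an agent can copy his predecessor, which is the improvement principle of social learning [1, 3]. The mediator builds on the repeated switching under random arrival order in [2]. The new point is that switching between nearly tied arms transfers incentives from agents who see low rewards to agents who see high ones, at a maximal rate that can be computed.

Among other related papers, Chakarov, Cohen and Srebro [6] prove impossibility results for noiseless rewards when agents have external information. Ramalingam, Bastani and Roth [10] use uncertain arrival times to obtain approximate incentive compatibility when predecessors are not observed. Learning failures of myopic agents are studied in [4], exploration through payments in [7], and finite budgets in social learning with private signals in [5]. We know of no earlier tight population bound for agents who see a predecessor's reward.

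## 2 Model

There are two arms, with independent qualities $Q_1=X$ and $Q_2=Y$. Write $\bar y=EY$. At stage $t=1,\dots,N$ an agent pulls an arm $a_t$, of quality $\mu_t=Q_{a_t}$, and receives $r_t=\mu_t+\sigma Z_t$. We make two assumptions.

- $X$ and $Y$ have densities $f$ and $g$ that are positive and twice continuously differentiable on $[0,1]$, and zero elsewhere. Either $EX>EY$ or $f=g$.
- The $Z_t$ are independent copies of a symmetric variable $Z$, and are independent of $(X,Y)$. The variable $Z$ has a bounded density and finite moments of all orders. Gaussian and uniform noise are examples.

Put $\rho=\sigma^3E|Z|^3$.

Agents arrive in a uniformly random order. The first agent knows that he is first. Any other agent sees only his predecessor's arm and reward, and a private message from the mediator.

The mediator commits to a possibly randomized rule that maps past arms and rewards to messages. A message contains a recommended arm, a nonnegative subsidy for pulling it, and any further information. The mediator is **incentive compatible (IC)** if obeying maximizes each agent's conditional expected payoff when the others obey. It is **$\beta$-budget balanced** if the subsidies always total at most $\beta$. Its **loss** is
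$$E\max(X,Y)-\frac1N\sum_{t=1}^N E\mu_t .$$

If $EX>EY$ we consider only budgets $\beta<EX-EY$, so the first agent pulls arm 1. If $f=g$, we name the arms so that this holds.

Let $\mathcal F_t$ be the mediator's information when it chooses $a_{t+1}$. We call this choice *decision $t$*. It is a *stay* if $a_{t+1}=a_t$ and a *switch* otherwise. It is *greedy* if it selects an arm with the highest expected quality given $\mathcal F_t$.

## 3 The mediator

Our mediator sends only a recommendation and pays nothing. For $i,j\in\{1,2\}$, define the signed measure
$$A_{ij}(dr)=\sum_{t<N}E\big[(Q_j-Q_{3-j})\,\mathbf 1\{a_t=i,\ a_{t+1}=j,\ r_t\in dr\}\big].$$
We call it an *account* and identify it with its density. It is proportional to the gain from obeying for an agent who sees reward $r$ from arm $i$ and is told to pull $j$. A mediator of this kind that starts with arm 1 is IC if and only if all four accounts are nonnegative.

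### 3.1 An informal description

Exploring arm 2 after a reward above $\bar y$ withdraws from a switching account at a high value of $r$. If arm 2 turns out to be poor, the return to arm 1 makes a deposit, but at a low value of $r$. The mediator therefore needs to move credit upwards.

It can do so when the qualities differ by some $d$ of order $\sigma$. Suppose it has learned both qualities and follows this rule:

> Recommend the better arm if the last reward was above the midpoint of the two qualities, and the worse arm otherwise.

Each round trip withdraws $d$ below the midpoint and deposits $d$ above it. We call this procedure a *pump*, and the cutoff its *pivot*. Near ties have probability of order $\sigma$, and a round trip moves credit of order $\sigma$ over a distance of order $\sigma$. This explains the quantity $N\sigma^3$. Pumping costs almost no welfare, because the two arms are almost equally good.

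The mediator explores arm 2 when a designated reward $u$ from arm 1 is at most a threshold $\theta$. It finances this by pumping on near ties. A second pump, with pivot $u$, handles rewards near $\theta$ and balances the two switching accounts.

### 3.2 Pseudo-code

The parameters are constants $\theta,\gamma_0,B,\eta$ and functions $h_0,h_1,k$, all chosen in Section 5.7. Put
$$M=\lceil1/\sigma\rceil,\qquad T=\lfloor\gamma_0/\rho\rfloor,\qquad n=2M+T .$$
Let $\mathcal G_0$ be the event that the averages of $Z_1,\dots,Z_M$ and of $Z_{M+1},\dots,Z_{2M}$ both have absolute value at most $\sigma^{1/4}$. Let
$$\mathcal G=\mathcal G_0\cap\{|\sigma Z_t|\le\sqrt\sigma\text{ for all }t\le n\}.$$
To *release* means to make all remaining decisions greedily.

1. Recommend arm 1. Set $K=M$ if $r_1\ge2\eta$, and $K=1$ otherwise. Recommend arm 1 through stage $K$, and put $u=r_K$.
2. If $u>\theta$, release. Otherwise recommend arm 2, and put $w=r_{K+1}$.
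3. If $u<4\eta$ or $|w-u|>B\sigma$, release. Otherwise $K=M$, and arm 2 is recommended through stage $2M$. Let $\hat x,\hat y$ be the two arms' average rewards. If $|\hat y-\hat x|<\sigma/B$, release.
4. Choose one of three options:
   - with probability $h_0(u)$, set $p=(\hat x+\hat y)/2$ (a pump of type 0);
   - with probability $h_1(u)+\sigma\big(k(u)\operatorname{sign}(\hat y-\hat x)\big)^+$, set $p=u$ (a pump of type 1);
   - otherwise, release.
5. For $t=2M,\dots,n-1$, recommend $a_{t+1}=2$ if $(\hat y-\hat x)(r_t-p)>0$, and $a_{t+1}=1$ otherwise. Then release.

**Alarm.** Overriding these steps, release as soon as $P(\mathcal G^c\mid\mathcal F_t)>\sigma^2$.

Each agent acts once, so the mediator's behaviour after a deviation is immaterial.

## 4 Main Result and Proof Sketch

For $0\le z\le x\le1$ and $z\le\theta\le1$, define
$$v(x)=E(Y-x)^+,\qquad c(x,z)=E\big[(x-Y)\mathbf 1\{Y<z\}\big]-v(x),$$
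$$D_\theta(z)=\int_z^\theta c(x,z)f(x)\,dx,\qquad \ell(\theta)=\int_\theta^1v(x)f(x)\,dx .$$
Consider the policy that tries arm 2 exactly when $X\le\theta$ and then keeps the better arm. Its loss is $\ell(\theta)$, and $D_\theta(z)$ is the deficit that it leaves in the switching accounts above level $z$. Let
$$\theta(\gamma,\beta)=\max\Big\{\theta\in[\bar y,1]:\ D_\theta(z)\le\tfrac23\gamma f(z)g(z)+\beta\ \text{ for all }z\in[0,\theta]\Big\}.$$

**Theorem 4.1.** *Under the assumptions of Section 2, let $\sigma\to0$ and $N\to\infty$, and let $\gamma\in[0,\infty)$.*

1. *If $N\rho\to\gamma$, every sequence of IC, $\beta$-budget balanced mediators satisfies $\liminf\mathrm{loss}\ge\ell(\theta(\gamma,\beta))$.*
2. *If $\liminf N\rho\ge\gamma$, some sequence of IC mediators without subsidies satisfies $\limsup\mathrm{loss}\le\ell(\theta(\gamma,0))$.*

*Moreover, $\theta(\gamma,\beta)\downarrow\theta(\gamma,0)$ as $\beta\downarrow0$. Hence, if $N\rho\to\gamma$ and the budget vanishes, the optimal loss tends to $\ell(\theta(\gamma,0))$.*

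Part 1 also holds when agents know their positions, since that only adds constraints. Part 2 uses the random order. We do not claim that part 1 is tight for a fixed positive budget.

**Corollary 4.2.** *As $\sigma\to0$ and $N\to\infty$ with a vanishing budget, vanishing loss is attainable if and only if*
$$\liminf N\rho\ \ge\ \gamma^*=\frac32\max_{z\in[0,1]}\frac{D_1(z)}{f(z)g(z)} .$$
*For uniform priors, $\gamma^*=\sqrt2-\frac54$. In that case, if $N\rho\to\gamma\le\gamma^*$, the optimal loss tends to $\frac16(1-s^2/2)^3$, where $s\in[1,\sqrt2]$ solves $(s-1)^2(2s+1)=4\gamma$.*

For uniform priors and standard Gaussian $Z$, the threshold is $N\approx0.103\,\sigma^{-3}$. The factor $f(z)g(z)$ reflects the need for near ties. The next example drops the density assumption, and has no near ties.

**Proposition 4.3.** *Let $X$ be uniform on $\{0.4,0.8\}$, let $Y$ be independent and uniform on $\{0,1\}$, and let $\beta<0.1$. Every IC, $\beta$-budget balanced mediator has loss at least*
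$$\frac1{20}-\frac{\beta+N\,P(|\sigma Z|\ge0.2)}3 .$$

If $|\sigma Z|<0.2$ almost surely, this loss exceeds $1/60$ for every $N$. With Gaussian noise, vanishing loss requires $N=e^{\Omega(1/\sigma^2)}$.

**Sketch of proof.** For the lower bound, we sum the constraints of all agents who see a reward above $z$. The first trip to arm 2 and back leaves a deficit there. Later switches help only when a reward falls on the misleading side of the midpoint, and they repay at most $\frac23\gamma f(z)g(z)$ (Lemmas 5.2 and 5.3). Subject to this constraint, threshold exploration is best.

For the mediator, non-greedy decisions occur only after rewards in fixed intervals (Lemma 5.5). On these intervals the staying accounts have a large surplus (Lemma 5.6). The pumps add $-H'$ to the sum of the switching accounts, where the flow $H$ can be taken almost as large as $\frac23\gamma fg$ (Lemmas 5.7 and 5.8). Taking $H$ close to $D_\theta^+$ makes both accounts positive.

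## 5 Appendix: Proofs

### 5.1 The deficit

**Lemma 5.1.** *Let $\theta\in(\bar y,1]$.*

1. *On $z\le x$, the function $c(x,z)$ is increasing in $x$ and nondecreasing in $z$, and $c(x,x)=x-\bar y$.*
2. *If $D_\theta(z)>0$, then $c(\theta,z)>0$, and $D_{\theta'}(z)>D_\theta(z)$ for all $\theta'>\theta$.*
3. *$D_\theta'=\alpha_1+\alpha_2$, where*
$$\alpha_1(z)=(\bar y-z)f(z),\qquad\alpha_2(z)=g(z)\int_z^\theta(x-z)f(x)\,dx .$$
*Moreover, $D_\theta(0)<0$, $D_\theta'>0$ on $[0,\bar y]$, and $D_\theta\ge0$ on $[\bar y,\theta]$.*

**Proof.** We have $\partial_xc=P(Y<z)+P(Y>x)$ and $\partial_zc=(x-z)g(z)$. This gives part 1 and the formula for $D_\theta'$. Part 2 follows from monotonicity in $x$. The last three claims follow, respectively, from $c(x,0)=-v(x)$, from the formula for $D_\theta'$, and from $c(x,z)\ge c(z,z)=z-\bar y$. ∎

Since $c(x,z)\le x-\bar y$, we have $D_\theta(z)\le\int_{\bar y}^\theta(x-\bar y)f(x)\,dx$. So $\theta(\gamma,\beta)$ is well defined, and it exceeds $\bar y$ when $\gamma>0$. Also $\theta(0,0)=\bar y$, because $D_\theta(\bar y)>0$ for $\theta>\bar y$. The defining inequalities are preserved under limits, so $\theta(\gamma,\beta)\downarrow\theta(\gamma,0)$ as $\beta\downarrow0$.

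### 5.2 How much can switching repay?

For a nondecreasing $\varphi:\mathbb R\to[0,1]$, put
$$S=\sum_{t<N}\varphi(r_t)(\mu_{t+1}-\mu_t).$$

**Lemma 5.2.** *For any priors, an IC, $\beta$-budget balanced mediator satisfies $ES\ge-\beta$.*

**Proof.** An agent may copy his predecessor's arm. So, given his information, his expected quality plus his subsidy is at least the expected quality of that arm. Multiply this inequality by $\varphi$ of the observed reward and take expectations. His position is uniform, and the weighted subsidies total at most $\beta$. ∎

From now on, write $m=(X+Y)/2$, $\delta=(Y-X)/\sigma$ and $\Psi(s)=E(Z-s)^+$. By the symmetry of $Z$,
$$\int_{\mathbb R}|\delta|\,\Psi(|\delta|/2)\,d\delta=8E\int_0^{Z^+}s(Z-s)\,ds=\tfrac23E|Z|^3. \tag{1}$$

**Lemma 5.3.** *Suppose that $\varphi$ has a bounded continuous derivative and that $N\rho\to\gamma$. Let*
$$U=\sum_{t<N}\big[(\varphi(r_t)-\varphi(m))(\mu_{t+1}-\mu_t)\big]^+ .$$
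*Then every sequence of mediators satisfies $\limsup EU\le\frac23\gamma\int\varphi'fg$.*

**Proof.** Let $d=|Y-X|$ and
$$\Lambda(m,s)=\max\{\varphi(m+s)-\varphi(m),\ \varphi(m)-\varphi(m-s)\}.$$
If $a_t$ is the worse arm, term $t$ is at most $d\,\Lambda(m,(\sigma Z_t-d/2)^+)$. If $a_t$ is the better arm, the same holds with $-Z_t$ in place of $Z_t$. The variable $Z_t$ is symmetric and independent of $(X,Y,a_t)$. Changing variables from $(X,Y)$ to $(m,\delta)$ gives
$$EU\le N\sigma^3\int_0^1\!\!\int_{\mathbb R}|\delta|\;E\frac{\Lambda\big(m,\sigma(Z-|\delta|/2)^+\big)}{\sigma}\,f\big(m-\tfrac{\sigma\delta}2\big)g\big(m+\tfrac{\sigma\delta}2\big)\,d\delta\,dm .$$
The integrand is at most a constant times $|\delta|\Psi(|\delta|/2)$. It converges almost everywhere to $|\delta|\Psi(|\delta|/2)\varphi'(m)f(m)g(m)$. Dominated convergence and (1) complete the proof. ∎

### 5.3 The alarm is rare

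In Sections 5.3–5.6, fix $\theta,\gamma_0,B,\eta>0$ with $4\eta<\bar y<\theta<1-\eta$. Assume that $\sigma$ is small and $N\ge n$. A quantity is *negligible* if it is $O(\sigma^j)$ for every $j$, uniformly in the reward level and in $t\le n$.

Since $n=O(\sigma^{-3})$, a sum of $n$ negligible terms is negligible. An average of $M$ noise terms has $2j$-th moment $O(M^{-j})$. Markov's inequality and a union bound therefore show that $P(\mathcal G^c)$ is negligible.

By the density of a variable $\xi$ *on* an event $V$, we mean the density of the measure $P(V,\ \xi\in dr)$. Let
$$\mathcal B_t=\mathcal G^c\cup\{P(\mathcal G^c\mid\mathcal F_s)>\sigma^2\text{ for some }s\le t\}.$$

**Lemma 5.4.** *With or without the alarm rule, the following are negligible: $P(\mathcal B_t)$, the density of each $Q_i+\sigma Z_t$ on $\mathcal B_{t-1}$, and the density of $r_t$ on $\mathcal B_t$.*

**Proof.** Let $V_s=\{P(\mathcal G^c\mid\mathcal F_s)>\sigma^2\}$. Then $P(V_s)\le\sigma^{-2}P(\mathcal G^c)$, which gives the first claim.

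The event $\mathcal G^c$ depends only on the noise, and $f,g$ are bounded. So on $\mathcal G^c$ each $Q_i+\sigma Z_t$, and hence $r_t$, has density $O(P(\mathcal G^c))$.

For $s<t$, the variable $Z_t$ is independent of $(X,Y,\mathcal F_s)$ and has a bounded density. So on $V_s$ these variables have density $O(P(V_s)/\sigma)$.

Finally, $r_t$ is $\mathcal F_t$-measurable, so $P(V_t,\ r_t\in dr)\le\sigma^{-2}P(\mathcal G^c,\ r_t\in dr)$. ∎

The mediators with and without the alarm agree until it sounds. Removing the alarm therefore changes the contribution of the decisions $t<n$ to each account by a negligible density. We compute these contributions without the alarm.

### 5.4 Where the mediator is not greedy

Suppose that $a_t=i$ and decision $t$ is greedy on an event $V\in\mathcal F_t$. Its contribution to $A_{ij}$ on $V$ is
$$E\big[(E[Q_j-Q_{3-j}\mid\mathcal F_t])^+;\ V,\ r_t\in dr\big]\ \ge\ E\big[Q_j-Q_{3-j};\ V,\ r_t\in dr\big]. \tag{2}$$
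In particular, greedy decisions never reduce an account. All decisions $t\ge n$ are greedy. Put
$$J=[3\eta,\theta],\qquad I_1=[\eta,\theta],\qquad I_2=[\eta,\theta+\eta].$$

**Lemma 5.5.** *With the alarm rule, almost surely every non-greedy switch follows a reward in $J$, and every non-greedy stay on arm $i$ follows a reward in $I_i$.*

**Proof.** Only decisions before release matter, and at these $P(\mathcal G^c\mid\mathcal F_t)\le\sigma^2$. This has two consequences. First, any inequality among observed rewards that holds on $\mathcal G$ holds almost surely. Second, a gain in $[-1,1]$ that is at least $\sigma/(2B)$ on $\mathcal G$ has positive conditional expectation.

*Step 1.* At a stay, $r_t\ge r_1-2\sqrt\sigma>\eta$. If $r_t>\theta$, then $X-\bar y\ge\theta-\bar y-\sqrt\sigma$ on $\mathcal G$. Arm 2 is untried and has conditional mean $\bar y$, so the stay is greedy.

*Step 2.* The switch follows $u\le\theta$. If $u<3\eta$, then $\bar y-X\ge\eta-\sqrt\sigma$ on $\mathcal G$, so the switch is greedy.

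*Step 3.* Here $u\in[4\eta,\theta]$, and all rewards are within $2\sqrt\sigma+B\sigma$ of $u$. They therefore lie in $I_2$.

*Step 5.* The same estimate gives $r_t>3\eta$. We will choose $h_0$ to vanish near $\theta$, so $p\le\theta$ for both types of pump. If $r_t>\theta$, the arm with the higher average is recommended. On $\mathcal G$ it is better by at least $\sigma/B-2\sigma^{5/4}\ge\sigma/(2B)$, so the decision is greedy. Otherwise $r_t\in J\subset I_1\cap I_2$. ∎

### 5.5 The staying accounts

**Lemma 5.6.** *For small $\sigma$, $A_{ii}>0$ on $I_i$ for $i=1,2$.*

**Proof.** Let
$$V_1=\{u\le\theta,\ w\le u-\eta/2\},\qquad V_2=\{u\le\theta,\ w\ge u+\eta/2\}.$$
On $V_i$ the mediator releases after stage $K+1$. On $V_i\cap\mathcal G$ we have $Q_i-Q_{3-i}\ge\eta/4$. Thus, for $M+2\le t<n$, we have $a_t=i$ on $V_i\setminus\mathcal B_{t-1}$.

Let $C_i=\{Q_{3-i}\le\eta/4,\ \max(Z_1,Z_M)\le Z_t\}$. On $\mathcal G$, the event $C_i\cap\{Q_i+\sigma Z_t\in I_i\}$ implies $V_i$. The density of $Q_i+\sigma Z_t$ on $C_i$ is bounded below throughout $I_i$ by a positive constant. By (2) and Lemma 5.4, each such decision $t$ adds at least a positive constant to $A_{ii}$ on $I_i$. Together they add $\Omega(T)$.

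The decisions $t<2M$ subtract at most $O(M)$. On $\mathcal G$, pumping requires $|X-Y|\le3\sqrt\sigma$, and $r_t$ has density $O(\sqrt\sigma)$ on that event. So pumping subtracts at most $O(T\sqrt\sigma)$. Both amounts are $o(T)$, and all other decisions are greedy. ∎

### 5.6 The pumps

Consider a formal run that pulls arm 1 for $M$ stages, then arm 2 for $M$ stages, and then pumps with type $j$. Define
$$\Delta_t=\frac{\mu_{t+1}-\mu_t}\sigma,\qquad s_t=\frac{r_t-m}\sigma,\qquad q=\frac{p-m}\sigma,$$
$$\mathcal A=\{|w-u|\le B\sigma,\ |\hat y-\hat x|\ge\sigma/B\}.$$
These objects, and the arms $a_t$, depend on $(\delta,Z_1,\dots,Z_n)$ and not on $m$. For functions $F_t$ of these variables, write
$$\langle F_t\rangle_j=\sigma^3\sum_{t=2M}^{n-1}\int_{\mathbb R}E[\mathbf 1_{\mathcal A}F_t]\,d\delta ,$$
where the expectation is over the noise. We use three facts.

- **Boundedness.** On $\mathcal A$ we have $|\delta+Z_{M+1}-Z_M|\le B$. Hence $\langle F_t\rangle_j=O(1)$ whenever $|F_t|$ is bounded by a fixed polynomial in $|\delta|,|s_t|,|s_M|,|q|$. By Cauchy–Schwarz, the part coming from $\mathcal G^c$ is then negligible.
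- **Telescoping.** $\big|\sum_t\Delta_t\big|\le|\delta|$. Hence $\langle\Delta_tW\rangle_j=O(\sigma^3)$ whenever $W$ is polynomially bounded and does not depend on $t$.
- **Reflection.** Negating $\delta$ and all the noise terms preserves the measure and $\mathcal A$. It negates $\hat y-\hat x$. By induction on $t$, it negates each $r_t-p$ and preserves each $a_t$. Therefore it negates each $\Delta_t$.

Put
$$\kappa_j=\langle\Delta_ts_t\rangle_j,\qquad\lambda=\big\langle\Delta_t\mathbf 1\{a_t=1,\ \hat y>\hat x\}\big\rangle_1 .$$
In words, $\kappa_j$ is the capacity of pump $j$ to move credit upwards, and $\lambda$ measures the capacity to move it between the two switching accounts. These numbers do not depend on $\theta$, $\eta$ or the probabilities in step 4.

**Lemma 5.7.** *As $\sigma\to0$, $\kappa_0$ converges to a limit $\kappa(B)$, and $\kappa(B)\uparrow\frac23\gamma_0$ as $B\to\infty$. For each sufficiently large $B$, there is $\kappa_*>0$ such that $\kappa_1,\lambda\ge\kappa_*$ for all small $\sigma$.*

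**Proof.** By telescoping, $\kappa_j=\langle\Delta_t(s_t-q)\rangle_j+O(\sigma^3)$. At a cost of $o(1)$, we restrict to $\mathcal G_0$ and omit the term $t=2M$.

On $\mathcal A\cap\mathcal G_0$ the averages rank the arms correctly. The pump then leaves the worse arm when $s_t>q$, and the better arm when $s_t<q$. Given $\delta,Z_1,\dots,Z_{t-1}$, the expectation of $\Delta_t(s_t-q)$ is therefore
$$|\delta|\,\Psi(|\delta|/2\pm q), \tag{3}$$
with the plus sign when $a_t$ is the worse arm.

For type 0 we have $|q|\le\sigma^{1/4}$. Since $\sigma^3T\to\gamma_0/E|Z|^3$,
$$\kappa_0\to\kappa(B)=\frac{\gamma_0}{E|Z|^3}\int_{|\delta|\ge1/B}|\delta|\,\Psi(|\delta|/2)\,P(|\delta+Z_2-Z_1|\le B)\,d\delta .$$
Monotone convergence and (1) give the first claim.

For type 1 we have $q=Z_M-\delta/2$. As $Z$ has a symmetric density, there are $z_0,z_1>0$ with $P(|Z|\le z_0)>0$ and $P(Z>z_0+z_1)>0$. For large $B$, the set
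$$\{2/B\le\delta\le z_1,\ |Z_M|\le z_0,\ |Z_{M+1}|\le z_0\}\cap\mathcal G_0$$
lies in $\mathcal A\cap\{\hat y>\hat x\}$, and its measure is bounded away from zero as $\sigma\to0$.

On this set $|\delta|/2+|q|\le z_0+z_1$. So (3) is bounded below by a positive constant, and so is the conditional probability of a switch at each stage. Every second switch leaves arm 1 and has $\Delta_t=\delta\ge2/B$. On the rest of $\mathcal A\cap\mathcal G_0$, both $\Delta_t(s_t-q)$ and the integrand of $\lambda$ are nonnegative. This gives both lower bounds. ∎

**Lemma 5.8.** *Let $h_0,h_1\ge0$ be $C^2$ on $[0,\theta]$ and let $k$ be Lipschitz there, with norms bounded uniformly in $\sigma$. Suppose that all three vanish on $[0,4\eta]$, that $h_0$ vanishes on a fixed neighbourhood of $\theta$, and that $h_1(\theta)$ is bounded away from zero. Put $H=fg(\kappa_0h_0+\kappa_1h_1)$. Then, uniformly on $J$, step 5 contributes at least*
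$$R+\lambda fgk-O(\sigma)\ \text{ to }A_{12},\qquad -H'-R-\lambda fgk-O(\sigma)\ \text{ to }A_{21}.$$
*The function $R$ does not depend on $k$, vanishes on $[3\eta,4\eta]$, and is bounded and Lipschitz on $J$, uniformly in $\sigma$.*

**Proof.** Extend all three functions by zero to the left, and extend $h_0$ by zero to the right. Extend $h_1\ge0$ and $k$ to the right, keeping their regularity and uniform bounds. We first compute the contribution of the formal run, started on $\mathcal A$ with these weights. This ignores the condition $u\le\theta$.

For term $t$, fix the noise and change variables from $(X,Y)$ to $(r,\delta)$, where $r=r_t$. The Jacobian is $\sigma$, and
$$X=r-\sigma(s_t+\delta/2),\qquad Y=r-\sigma(s_t-\delta/2),\qquad u=r-\sigma(s_t-s_M).$$
The gain from a switch is $\sigma\Delta_t$. So the weight $h_j(u)$ contributes to $A_{i,3-i}$ the density
$$\sigma^{-1}\big\langle\Delta_t\mathbf 1\{a_t=i\}\,f(X)g(Y)h_j(u)\big\rangle_j. \tag{4}$$

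Since $J$ lies in the interior of $[0,1]$ and the functions are bounded, the following expansion holds for all values of the variables:
$$f(X)g(Y)h_j(u)=(fgh_j)(r)+\sigma\big[W_j-s_t(fgh_j)'(r)\big]+O\big(\sigma^2(|\delta|+|s_t|+|s_M|)^2\big).$$
Here
$$W_j=\tfrac\delta2\big((fg'-f'g)h_j\big)(r)+s_M\,(fgh_j')(r)$$
does not depend on $t$. By reflection, the constant term contributes exactly zero. Hence (4) equals
$$\big\langle\Delta_t\mathbf 1\{a_t=i\}\,[W_j-s_t(fgh_j)'(r)]\big\rangle_j+O(\sigma).$$
Let $R(r)$ be the sum over $j$ of these brackets for $i=1$. It has the stated properties. By telescoping, the sum over both $i$ and $j$ is $-H'(r)+O(\sigma)$.

The weight $\sigma(k(u)\operatorname{sign}(\hat y-\hat x))^+$ contributes
$$f(r)g(r)\,\big\langle\Delta_t\mathbf 1\{a_t=i\}\big(k^+(r)\mathbf 1\{\hat y>\hat x\}+k^-(r)\mathbf 1\{\hat y<\hat x\}\big)\big\rangle_1+O(\sigma).$$
For $i=1$ this is $\lambda fgk+O(\sigma)$, by reflection. For $i=2$ it is $-\lambda fgk+O(\sigma)$, by telescoping.

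It remains to compare the formal run with the mediator. The event $\mathcal G^c$ contributes negligibly to both. On $\mathcal G$, the inequality $X+\sigma Z_M\ge4\eta$ implies $K=M$. So the only difference is that the mediator omits the runs with $u>\theta$. These runs have type 1, so their pivot $u$ exceeds every $r\in J$. On $\mathcal G$, any switch that they make after such a reward goes to the worse arm. Omitting them can only increase the accounts on $J$. ∎

### 5.7 Proof of the main theorem

We prove three propositions: the lower bound, incentive compatibility, and the welfare guarantee.

**Proposition 5.9 (lower bound).** *Part 1 of Theorem 4.1 holds.*

**Proof.** We may assume that $\theta(\gamma,\beta)<1$. Fix $\theta\in(\theta(\gamma,\beta),1]$. There is $z\in(0,\theta)$ with
$$D_\theta(z)>\tfrac23\gamma f(z)g(z)+\beta. \tag{5}$$

Let $\mathcal E$ be the event that arm 2 is ever pulled, and let $e(x)=P(\mathcal E\mid X=x)$. Rewards before the first such pull do not involve $Y$, so $(X,\mathbf 1_{\mathcal E})$ is independent of $Y$. Since $\mu_t\le X+\mathbf 1_{\mathcal E}(Y-X)^+$,
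$$\mathrm{loss}\ge\int_0^1(1-e)vf. \tag{6}$$

Let $\varphi$ rise smoothly from $0$ at $z-\zeta$ to $1$ at $z+\zeta$. We claim that on every path
$$S\le\mathbf 1_{\mathcal E}\big[(Y-X)\varphi(X)+(X-Y)^+\varphi(Y)\big]+2\|\varphi'\|_\infty\,\sigma\max_{t\le N}|Z_t|+U. \tag{7}$$
Off $\mathcal E$ we have $S=0$. On $\mathcal E$, separate the first switch and, if $X>Y$, the second switch if there is one. The first two terms of (7) bound their contribution. If any switches remain, they start from the better arm. They contribute at most $\varphi(m)(\mu_N-\max(X,Y))+U\le U$. This proves (7).

We have $\sigma E\max_t|Z_t|\le\sigma(N\,EZ^4)^{1/4}\to0$. Replacing $\varphi$ by $\mathbf 1\{\cdot\ge z\}$ changes the expectation of the first term of (7) by $O(\zeta)$. After this replacement, that expectation equals $-\int_z^1e(x)c(x,z)f(x)\,dx$. Apply Lemmas 5.2 and 5.3, and then let $\zeta\to0$:
$$\limsup\int_z^1e(x)c(x,z)f(x)\,dx\le\beta+\tfrac23\gamma f(z)g(z)<D_\theta(z).$$

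By (5) and Lemma 5.1, $c(\theta,z)>0$. Put $\nu=v(\theta)/c(\theta,z)\ge0$, and write $c$ for $c(\cdot,z)$. The function $v-\nu c$ is nonnegative on $[z,\theta]$ and nonpositive on $[\theta,1]$. So for small $\sigma$,
$$\int_z^1evf=\int_z^1e(v-\nu c)f+\nu\int_z^1ecf\le\int_z^\theta(v-\nu c)f+\nu D_\theta(z)=\int_z^\theta vf .$$
By (6), the loss is at least $\ell(\theta)$. Let $\theta\downarrow\theta(\gamma,\beta)$. ∎

**Choosing the parameters.** Let $\gamma>0$ and $\liminf N\rho\ge\gamma$. Fix $\theta\in(\bar y,\theta(\gamma,0))$ and write $D=D_\theta$. By Lemma 5.1(2), $D<\frac23\gamma fg$ on $[0,\theta]$.

*The constants $\gamma_0$ and $B$.* By Lemma 5.7, we can choose $\gamma_0\in(0,\gamma)$ and then $B$ so that $D<\kappa(B)fg$ on $[0,\theta]$ and $\kappa_*$ exists. Then $n\le N$ for small $\sigma$.

*The flow $H$.* Choose $\epsilon>0$ such that
$$2\epsilon<-D(0),\qquad2\epsilon<\kappa_*f(\theta)g(\theta),\qquad D^++2\epsilon<\kappa(B)fg\ \text{ on }[0,\theta].$$
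Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,0]$, $0\le\psi'\le1$, and $\psi'=1$ on $[\epsilon,\infty)$. Put
$$H(z)=\psi\big(D(z)+\epsilon(2-z)\big).$$
Then $H$ is $C^2$, vanishes near $0$, is positive at $\theta$, and satisfies $0\le H\le D^++2\epsilon$. On $[\bar y,\theta]$ we have $D\ge0$, so $H'=D'-\epsilon$. On $[0,\bar y]$ we have $D'>0$, so $H'\le(D'-\epsilon)^+<D'$. Hence
$$b:=\alpha_1+\alpha_2-H'>0\quad\text{on }[0,\theta].$$

*The constant $\eta$.* Choose $\eta>0$ so that $H=0$ on $[0,4\eta]$, $4\eta<\bar y$ and $\theta+\eta<1$.

*The functions $h_0$ and $h_1$.* Note that $H(\theta)\le2\epsilon<\kappa_*f(\theta)g(\theta)$. Take a smooth $\chi:[0,\theta]\to[0,1]$ that equals $1$ near $\theta$ and whose support lies where $H<\kappa_*fg$. Put
$$h_0=\frac{(1-\chi)H}{\kappa_0fg},\qquad h_1=\frac{\chi H}{\kappa_1fg}.$$
Then $fg(\kappa_0h_0+\kappa_1h_1)=H$. For small $\sigma$, the sum $h_0+h_1$ is at most a constant smaller than $1$.

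*The function $k$.* For $r\in J$, let $\tau(r)\in(0,1)$ be the value of $\alpha_1/(\alpha_1+\alpha_2)$ at $\min(r,4\eta)$. With $R$ from Lemma 5.8, put
$$k=\frac{\tau b-\alpha_1-R}{\lambda fg}\quad\text{on }J .$$
This function vanishes on $[3\eta,4\eta]$, and we set it to zero below $3\eta$. It is bounded and Lipschitz uniformly in $\sigma$. In particular, the probabilities in step 4 are valid for small $\sigma$.

**Proposition 5.10 (incentive compatibility).** *With these parameters, the mediator is IC for all small $\sigma$.*

**Proof.** The first agent is recommended an a priori best arm. By (2) and Lemmas 5.5 and 5.6, it suffices to show that $A_{12}$ and $A_{21}$ are nonnegative on $J$. The estimates below are uniform in $r\in J$. In each of them $u\ge3\eta$, so $K=M$ holds automatically on $\mathcal G$.

Up to a negligible term, the switch in step 2 contributes to $A_{12}$
$$E\big[(\bar y-r+\sigma Z)f(r-\sigma Z)\big]=\alpha_1(r)+o(1).$$

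On $\{K=M,\ u\le\theta,\ w<u-B\sigma\}$, decision $M+1$ is greedy. By (2), up to a negligible term it contributes to $A_{21}$ at least
$$E\big[g(r-\sigma Z_{M+1})\,(X-r+\sigma Z_{M+1})\,\mathbf 1\{r+B\sigma<X+\sigma Z_M\le\theta\}\big]=\alpha_2(r)+o(1).$$

All other switches are greedy or belong to step 5. Lemma 5.8 now gives
$$A_{12}\ge\alpha_1+R+\lambda fgk-o(1)=\tau b-o(1),$$
$$A_{21}\ge\alpha_2-H'-R-\lambda fgk-o(1)=(1-\tau)b-o(1).$$
The functions $\tau b$ and $(1-\tau)b$ are continuous and positive on $J$, and do not depend on $\sigma$. So both accounts are positive on $J$ for small $\sigma$. ∎

**Proposition 5.11 (welfare).** *The mediator's loss is at most $\ell(\theta)+o(1)$.*

**Proof.** With probability $1-o(1)$, the mediator releases by the end of stage $M+1=o(N)$ without an alarm. On this event its later decisions are greedy. In expectation they do at least as well as pulling arm 2 exactly when $u\le\theta$ and $w>u$. The errors $u-X$ and $w-Y$ tend to zero in probability, so the expected quality under that rule tends to
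$$E\big[X+\mathbf 1\{X\le\theta\}(Y-X)^+\big]=E\max(X,Y)-\ell(\theta).\qquad∎$$

For $\gamma>0$, part 2 of the theorem follows from Propositions 5.10 and 5.11, by letting $\theta\uparrow\theta(\gamma,0)$ sufficiently slowly as $\sigma\to0$.

For $\gamma=0$, use the mediator that is always greedy, which is IC. Since $E[X\mid r_1]\to X$ in $L^2$, with probability $1-o(1)$ it tries arm 2 at stage 2 exactly when $X<\bar y$. The argument of Proposition 5.11 then bounds its loss by $\ell(\bar y)+o(1)$. Together with Section 5.1, this proves Theorem 4.1. ∎

### 5.8 Two special cases

**Proof of Corollary 4.2.** We have $\ell(\theta)=0$ only at $\theta=1$, and $\theta(\gamma,0)=1$ exactly when $\gamma\ge\gamma^*$. The first claim follows from Theorem 4.1, passing to a subsequence for the lower bound.

For uniform priors, $\ell(\theta)=(1-\theta)^3/6$. Put $s=\sqrt{2\theta}$. By Lemma 5.1,
$$D_\theta'(z)=\tfrac12-z+\tfrac12(\theta-z)^2=\tfrac12\big((1+\theta-z)^2-s^2\big).$$
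So $D_\theta$ is maximal at $z=1+\theta-s$. Since $D_\theta(\theta)=0$,
$$\max_zD_\theta(z)=\tfrac12\int_1^s(s^2-y^2)\,dy=\tfrac16(s-1)^2(2s+1).$$
Setting this equal to $\frac23\gamma$ gives the stated equation. Taking $s=\sqrt2$ gives $\gamma^*=\sqrt2-\frac54$. ∎

**Proof of Proposition 4.3.** The first agent pulls arm 1, because $\beta<EX-EY$. Let $e$ be the probability that arm 2 is ever pulled, given $X=0.8$. As before, this probability does not depend on $Y$. Take $\varphi=\mathbf 1\{\cdot\ge0.6\}$, and let $S_0=\sum_{t<N}\varphi(\mu_t)(\mu_{t+1}-\mu_t)$. Then
$$ES\le ES_0+N\,P(|\sigma Z|\ge0.2).$$

If $X=0.4$, or if arm 2 is never pulled, then $S_0\le0$. Otherwise $S_0\le0.2$ when $Y=1$, and $S_0\le-0.8$ when $Y=0$. Hence $ES_0\le-0.15e$, and Lemma 5.2 gives
$$0.15e\le\beta+N\,P(|\sigma Z|\ge0.2).$$
The state $(X,Y)=(0.8,1)$ alone contributes at least $(1-e)/20$ to the loss, which proves the claim. ∎
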